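\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OT}{\mathrm{OT}}

\begin{document}
\title{Faster Algorithms for Euclidean-regularised Optimal Transport by Cost Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Euclidean-regularised Optimal Transport with Perturbed Costs}
\institute{}
\maketitle

\begin{abstract}
Euclidean regularisation of the Optimal Transport problem gives sparse plans, but the known complexity bounds for its first-order algorithms are worse than those for entropy regularisation. This paper shows that a small random perturbation of the cost reverses the comparison. After the perturbation, the number of nonzero entries of a plan is controlled by its mass, at all dual points simultaneously. For $n$ points, bounded costs and accuracy $\varepsilon$, the Euclidean Sinkhorn--Knopp algorithm then needs $\Oh(\varepsilon^{-2}\log n)$ iterations, whereas its published version needs $\Theta(n^2\varepsilon^{-2})$ in the worst case. Accelerated Gradient Descent takes $\widetilde{\Oh}(n^2/\varepsilon)$ arithmetic operations instead of $\Oh(n^3/\varepsilon)$. Inside an accelerated proximal scheme it takes $\Oh(n^2\varepsilon^{-2/3}\log^2 n)$ operations, which improves on the $\widetilde{\Oh}(n^2/\varepsilon)$ bound of the best published first-order methods for Optimal Transport.
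\end{abstract}

\section{Introduction}

Let $a\in\mathbb{R}^n$ and $b\in\mathbb{R}^m$ be probability vectors with positive entries, $n\ge m$, and let $C\in\mathbb{R}_+^{n\times m}$ be a cost matrix. Put $A[X]=(X\one_m,X^\top\one_n)$ and $B=(a,b)$. The discrete Optimal Transport (OT) problem is
\begin{equation}\label{eq:ot}
\OT=\min_{X\ge0,\ A[X]=B}\langle C,X\rangle .
\end{equation}
A plan is \emph{$\varepsilon$-optimal} if it satisfies the constraints exactly and costs at most $\OT+\varepsilon$. We write $\rho=\|C\|_\infty/\varepsilon$ and assume $\rho\ge2$. One way to find such a plan is to run a first-order method on the dual of the Euclidean-regularised problem
\begin{equation}\label{eq:primal}
f^*=\min_{X\ge0,\ A[X]=B}\Big\{f(X)\equiv\langle C,X\rangle+\frac\gamma2\|X\|_2^2\Big\}.
\end{equation}

Pasechnyuk, Persiianov, Dvurechensky and Gasnikov \cite{source} analysed four algorithms of this kind. Their bounds grow faster with $n$ than the entropic ones, and they conclude that this is the price of the good properties of \eqref{eq:primal}, sparsity among them. Yet the plans in their experiments are $99.5\%$ zeros, and no zero is used in their bounds. This suggests a question. Can the \emph{iterates} of these algorithms be forced to stay sparse, for every cost matrix, and what is the complexity then?

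\textbf{Contribution}. We show that they can. It is enough to subtract independent exponential noise of scale $\varepsilon/\log n$ from the costs, once, before the algorithm starts. A single event of high probability then bounds the support of the plan at every dual point (Theorem~\ref{thm:sparse}). This shortens the run of the Sinkhorn--Knopp algorithm, whose rate turns out to be governed by the support size. It also makes exact gradients cheap for any method whose iterates travel a short distance.

Table~\ref{tab} lists the resulting bounds. The last one is the main result: to our knowledge, no published first-order method for \eqref{eq:ot} is nearly quadratic in $n$ and sublinear in $\rho$. We also correct the Sinkhorn--Knopp bound of \cite[Theorem~2]{source}. The true worst case is $\Theta(n^2\rho^2)$ iterations, not $\Oh(n^{3/2}\rho^2)$, and it occurs on an instance whose iterates are dense.

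\begin{table}[ht]
\caption{Arithmetic operations needed to find an $\varepsilon$-optimal plan, up to constant factors. The bounds in the last column hold for every input with probability at least $1-1/n$.}
\label{tab}
\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c|}
 & entropy & Euclidean & Euclidean, perturbed cost\\ \hline
Sinkhorn & $n^2\rho^2\log n$ \cite{dgk} & $n^4\rho^2$, Thms~\ref{thm:rate}, \ref{thm:lower} & $(n^2\rho\log\rho+n\rho^2)\log n$, Thm~\ref{thm:sinkhorn}\\
Acc.\ gradient & $n^{5/2}\rho\sqrt{\log n}$ \cite{dgk,source} & $n^3\rho$ \cite{source} & $n^2\rho\log^2n$, Thm~\ref{thm:agd}\\
Acc.\ proximal & --- & --- & $n^2\rho^{2/3}\log^2n$, Thm~\ref{thm:prox}\\ \hline
\end{tabular}}
\end{table}

Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:theory} proves the upper bounds: Subsections~\ref{sec:common} and \ref{sec:sparse} build the shared tools, and Subsections~\ref{sec:sink}--\ref{sec:prox} treat the three algorithms. Section~\ref{sec:example} gives the worst-case example, and Section~\ref{sec:disc} discusses consequences and limitations.

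\section{Background}\label{sec:back}

The complexity of the entropic Sinkhorn--Knopp algorithm \cite{cuturi} was established in \cite{awr,dgk}, and our rate estimate follows the outline of \cite{dgk}. The bound $\widetilde{\Oh}(n^2\rho)$ was reached through packing programs and matrix scaling \cite{bjks,quanrud} and through area convexity \cite{jst}. A combinatorial method achieves $\Oh(n^2\rho+n\rho^2)$ \cite{lmr}. Interior-point methods with Laplacian solvers and dynamic expander decompositions take $\widetilde{\Oh}(n^2)$ operations \cite{brand}. We do not improve on them. Our methods use only gradient steps or exact block updates, and a list of matrix entries.

Algorithms for \eqref{eq:primal} appear in \cite{blondel,lorenz}. Linear convergence of several of them is proved in \cite{pl} for continuous and semi-discrete marginals. Sparsity of the optimal plan has been quantified for the squared distance cost \cite{gn,wx}. Theorem~\ref{thm:sparse} differs in allowing an arbitrary cost, perturbed as in smoothed analysis \cite{st}, and in covering non-optimal dual points. Its proof extends the count of the vertices of dual transportation polyhedra by degree sequences \cite{br} to all levels of a hyperplane arrangement, in the spirit of \cite{cs}.

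Skipping small or zero entries is a familiar device in OT, by truncation \cite{schmitzer}, sampling \cite{spar} or safe screening \cite{ida}. The list we maintain is a Verlet neighbour list \cite{verlet}; the new point is the bound on its size. Our last algorithm is the inexact accelerated proximal method of Monteiro and Svaiter \cite{ms}. The exponent $2/3$, and the observation that this method takes short proximal steps, come from ball-oracle acceleration \cite{ball}. Related schemes have been used for matrix games over simplices and Euclidean balls \cite{game,kos}, in \cite{game} together with a data structure whose cost depends on the movement of the iterates.

\section{Theoretical guarantees for perturbed costs}\label{sec:theory}

\subsection{Common setting}\label{sec:common}

Matrix norms are entrywise. We count operations on real numbers, and drawing an exponential variable counts as one operation. Put $N=n+m$ and $\omega=\|B\|_\infty$. A pair $e=(i,j)$ is an edge of the complete bipartite graph on the rows and columns. For $z=(u,v)\in\mathbb{R}^N$ define
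\begin{gather*}
g_e(z)=u_i+v_j-c_{ij},\qquad X(z)_e=[g_e(z)]_+/\gamma,\\
S(z)=\{e: g_e(z)>0\},\qquad M(z)=\sum\nolimits_e[g_e(z)]_+=\gamma\|X(z)\|_1 .
\end{gather*}
The dual of \eqref{eq:primal}, with signs opposite to those of \cite{source}, is to minimise
\[
F(z)=\max_{X\ge0}\{\langle A[X]-B,z\rangle-f(X)\}=\frac\gamma2\|X(z)\|_2^2-\langle B,z\rangle .
\]
The minimum is attained and equals $-f^*$. The gradient $\nabla F(z)=A[X(z)]-B$ is Lipschitz in $\ell_2$ with constant $L=N/\gamma$. The definitions give
\begin{gather}
F(y)+\langle\nabla F(y),z-y\rangle=\langle A[X(y)]-B,z\rangle-f(X(y)),\label{eq:lin}\\
M(z)\le\gamma\big(1+\sqrt N\|\nabla F(z)\|_2\big).\label{eq:mass}
\end{gather}
Let $R=\|C\|_\infty+\gamma\omega$. Feasible plans have $\|X\|_2^2\le\omega$, so $f^*\le\OT+\gamma\omega/2\le R$.

Let $U(v)$ be the unique $u$ with $X(u,v)\one_m=a$, and let $V(u)$ be the unique $v$ with $X(u,v)^\top\one_n=b$. Both maps reverse the coordinatewise order, and adding $t\one$ to the argument subtracts $t\one$ from the value.

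\begin{lemma}\label{lem:radius}
Any two coordinates of $U(v)$, or of $V(u)$, differ by at most $R$. The function $F$ has a minimiser $z^*$ with $\|z^*\|_\infty\le R$.
\end{lemma}
\begin{proof}
If $u=U(v)$, then $0<u_i+\max_j(v_j-c_{ij})\le\gamma a_i$, so $0<u_i+\max_jv_j\le R$. The same argument applies to $V$. A minimiser satisfies $u^*=U(v^*)$ and $v^*=V(u^*)$. Shift it along $(\one_n,-\one_m)$ until $\max_jv^*_j=0$. \qed
\end{proof}

We use the rounding of \cite[Algorithm~2]{awr}. It scales down the rows whose sums exceed $a_i$, then the columns whose sums exceed $b_j$. It then adds the rank-one matrix whose marginals are the remaining deficits. This takes $\Oh(nm)$ operations.

\begin{lemma}\label{lem:round}
Rounding turns any $X\ge0$ into a feasible plan of cost at most $\langle C,X\rangle+\frac12\|C\|_\infty\|A[X]-B\|_1$.
\end{lemma}
\begin{proof}
The mass removed is at most $\|[A[X]-B]_+\|_1=\frac12\|A[X]-B\|_1+\|X\|_1-1$. The result has mass one, so the mass added is at most $\frac12\|A[X]-B\|_1$. \qed
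\end{proof}

Consequently, the rounded plan costs at most $\OT+\gamma\omega/2+\err(X)$, where
\[
\err(X)=f(X)-f^*+\tfrac R2\|A[X]-B\|_1 .
\]
The accelerated methods return averages $\bar X=W^{-1}\sum_k\alpha_kX(y^k)$ with $\alpha_k>0$ and $W=\sum_k\alpha_k$. Let $l_k$ be the linearisation of $F$ at $y^k$. By \eqref{eq:lin} and the convexity of $f$, the choice $z=-\frac R2\operatorname{sign}(A[\bar X]-B)$ gives
\begin{equation}\label{eq:recover}
\min_z\Big\{\sum\nolimits_k\alpha_kl_k(z)+\tfrac12\|z\|_2^2\Big\}\le-W\big(f^*+\err(\bar X)\big)+NR^2/8 .
\end{equation}

Call an instance \emph{balanced} if all entries of $B$ lie in $[1/N,4/N]$. For such an instance, $\gamma$ may be as large as a constant times $N\varepsilon$.

\begin{lemma}\label{lem:balance}
In $\Oh(N^2)$ operations one can build a balanced $n'\times n'$ instance with $2N\le n'\le3N$ and largest cost between $\|C\|_\infty$ and $4\|C\|_\infty$. Any $\varepsilon$-optimal plan for it can be converted into an $\varepsilon$-optimal plan for \eqref{eq:ot} in $\Oh(N^2)$ operations.
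\end{lemma}
\begin{proof}
Split row $i$ into $\lceil Na_i\rceil$ equal copies and column $j$ into $\lceil Nb_j\rceil$ equal copies. This gives an equivalent instance with index sets $\mathcal I,\mathcal J$, masses at most $1/N$, and $n'=|\mathcal I|+|\mathcal J|\in[2N,3N]$.

Now index both rows and columns by $\mathcal I\sqcup\mathcal J$. Extend both marginals by zeros and add $1/N$ to every entry. Keep the costs on $\mathcal I\times\mathcal J$, put cost $0$ on the diagonal, and put cost $\|C\|_\infty$ on the remaining entries, which we call idle. The optimal value is at most $\OT$, since the added mass can stay on the diagonal.

Conversely, let a feasible plan $Y$ put mass $t$ on idle entries. For each index, subtract its column constraint from its row constraint. The diagonal entry cancels, and summing over the indices shows that the $\mathcal I\times\mathcal J$ block of $Y$ violates the split marginals by at most $2t$ in $\ell_1$. By Lemma~\ref{lem:round}, rounding this block gives a plan that costs no more than $Y$.

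Finally, divide the marginals by their total mass $1+n'/N\le4$ and multiply the costs by it. The masses have mean $1/n'$ and differ by a factor of at most two, so the instance is balanced. \qed
\end{proof}

\subsection{Sparsity at all dual points}\label{sec:sparse}

The sets $S(z)$ and the numbers $M(z)$ depend neither on $\gamma$ nor on the marginals. Call a real matrix $C$ \emph{$\sigma$-regular} if
\begin{equation}\label{eq:regular}
|S(z)|\le4N+11M(z)/\sigma\qquad\text{for all }z\in\mathbb{R}^N .
\end{equation}
A constant matrix is far from regular, since all $nm$ entries become positive at once. We show that noise removes such ties.

Call $C$ \emph{generic} if distinct edge sets have distinct total costs. For a spanning tree $\T$, let $z^\T$ be the point with $u_1=0$ and $g_e=0$ for all $e\in\T$. The \emph{level} of $\T$ is $|S(z^\T)|$. If $C$ is generic, then $g_e(z^\T)\ne0$ for $e\notin\T$; otherwise the two alternating halves of a cycle would have equal costs.

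\begin{lemma}\label{lem:count}
For generic $C$, the number of spanning trees of level $\ell$ is at most
\[
\frac{(\ell+N-2)!}{\ell!\,(n-1)!\,(m-1)!}\le2^\ell4^{N-2}.
\]
\end{lemma}
\begin{proof}
Root $\T$ at row $1$. Let $E$ consist of $S(z^\T)$ and the $m$ tree edges that join the columns to their parents. We claim that the degree sequence of $E$ determines $\T$.

The set $E$ maximises $\sum_{e\in H}g_e(z^\T)$ over all edge sets $H$. Hence it is the cheapest edge set with its degree sequence, and by genericity the degrees determine it. Next, $z^\T$ lies in the polyhedron
\[
Q_E=\{z: u_1=0,\ g_e(z)\ge0\text{ for }e\in E,\ g_e(z)\le0\text{ for }e\notin E\}.
\]
Take any $z\in Q_E$. If row $i$ is the parent of column $j$, then $(i,j)\in E$ and $v_j\ge c_{ij}-u_i$. If column $j$ is the parent of row $i$, then $(i,j)\notin E$ and $u_i\le c_{ij}-v_j$. Induction on the depth gives $u\le u^\T$ and $v\ge v^\T$. So $E$ determines $z^\T$, and with it $\T=\{e:g_e(z^\T)=0\}$.

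The set $E$ has $\ell+m$ edges and meets row $1$ and every column. Its degree sequence can therefore be chosen in at most $\binom{\ell+m-1}{m-1}\binom{\ell+N-2}{n-1}$ ways, which is the stated multinomial coefficient. The last inequality follows by expanding $(\frac12+\frac14+\frac14)^{\ell+N-2}=1$. \qed
\end{proof}

\begin{theorem}\label{thm:sparse}
Let the entries $c_e$ be independent, with densities $p_e$ and distribution functions $\Phi_e$.
\begin{enumerate}
\item[(a)] If $p_e\le\Phi_e/\sigma$ for all $e$, then $C$ is $\sigma$-regular with probability at least $1-2^{-N}$.
\item[(b)] If $p_e\le1/\sigma$ for all $e$, then with probability at least $1-2^{-N}$ every $z$ satisfies $|S(z)|\le4N+6\sqrt{nmM(z)/\sigma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Almost surely $C$ is generic. Take any $z$, shifted so that $u_1=0$, and put $E=S(z)$. The polyhedron $Q_E$ contains $z$ and contains no line. The function $M$ is affine and non-negative on it, so it attains its minimum at a vertex $z^\T$. Then $M(z^\T)\le M(z)$, and the level of $\T$ is $|E\setminus\T|\ge|S(z)|-N$. It is therefore enough to show that every tree of level $\ell\ge3N$ has $M(z^\T)>\theta_\ell$, where $\theta_\ell=\sigma\ell/11$ in case (a) and $\theta_\ell=\sigma\ell^2/(36nm)$ in case (b).

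Fix $\T$ and condition on the costs of its edges. This fixes the numbers $t_e=u^\T_i+v^\T_j$. For a set $H$ of $\ell$ edges outside $\T$, the conditional probability that $S(z^\T)=H$ and $M(z^\T)\le\theta_\ell$ equals
\begin{equation}\label{eq:prob}
\prod_{e\notin H\cup\T}\big(1-\Phi_e(t_e)\big)\int_{x\in\mathbb{R}_+^H,\ \|x\|_1\le\theta_\ell}\ \prod_{e\in H}p_e(t_e-x_e)\,dx .
\end{equation}
The domain of integration has volume $\theta_\ell^\ell/\ell!\le(\mathrm{e}\theta_\ell/\ell)^\ell$.

In case (a) we have $p_e(t_e-x_e)\le\Phi_e(t_e)/\sigma$. So \eqref{eq:prob} is at most $(\mathrm{e}/11)^\ell$ times the conditional probability that $S(z^\T)=H$. Remove the conditioning and sum over $H$ and $\T$. The result is $(\mathrm{e}/11)^\ell$ times the expected number of trees of level $\ell$. By Lemma~\ref{lem:count}, level $\ell$ fails with probability at most $(2\mathrm{e}/11)^\ell4^{N-2}$.

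In case (b), \eqref{eq:prob} is at most $(\mathrm{e}\ell/(36nm))^\ell$ times the conditional probability that $\T$ has level at most $\ell$. There are at most $(\mathrm{e}nm/\ell)^\ell$ sets $H$, and at most $2^{\ell+1}4^{N-2}$ trees of level at most $\ell$. So level $\ell$ fails with probability at most $2(2\mathrm{e}^2/36)^\ell4^{N-2}$.

Both bounds are at most $2^{1-\ell}4^{N-2}$, whose sum over $\ell\ge3N$ is below $2^{-N}$. \qed
\end{proof}

Condition (a) holds if $c_e$ is a constant minus $\sigma\xi_e$, with $\xi_e$ standard exponential. This noise is natural here, because $\mathbb{E}\,\frac12[t+\sigma\xi_e]_+^2=\sigma^2\mathrm{e}^{t/\sigma}$ for $t\le0$. On average the dual penalty becomes the entropic one, while each realisation remains sparse.

Since \eqref{eq:regular} holds at all points at once, the points in the next lemma may depend on $C$ in any way.

\begin{lemma}\label{lem:lazy}
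Let $C$ be $\sigma$-regular and $h=\sigma/110$. For a moving point $z$, one can maintain $X(z)$ in sparse form, $\nabla F(z)$, and a list $\Lambda\supseteq\{e:g_e(z)>-h\}$ of at most $8N+22M(z)/\sigma$ edges. Initialisation takes $\Oh(N^2)$ operations. The amortised cost of a move from $z$ to $z'$ is
\[
\Oh\Big(\min\Big\{N^2,\ N+\frac{M(z')+N\|z'-z\|_1}{\sigma}\Big\}\Big).
\]
\end{lemma}
\begin{proof}
Keep an anchor $\bar z$ with $\|z-\bar z\|_\infty\le h$, initially $\bar z=z$. Store $\Lambda=\{e:g_e(\bar z)>-3h\}$ in doubly linked lists by row and by column. When a coordinate of $z$ moves further than $h$ from its anchor, reset that anchor to the current value and rescan the row or column in $\Oh(N)$ operations.

Each reset of a coordinate is preceded by a movement of total length more than $h$. So all resets are paid for if a move is charged $\sum_i\min\{1,|z'_i-z_i|/h\}$ rescans. This is at most $\min\{N,\|z'-z\|_1/h\}$.

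As $|g_e(z)-g_e(\bar z)|\le2h$, the list contains every edge with $g_e(z)>-h$. It is contained in $S(z^+)$, where $z^+=(u+5h\one_n,v)$. Since $M(z^+)\le M(z)+5h|S(z^+)|$, inequality \eqref{eq:regular} gives
\[
|S(z^+)|\le4N+11M(z)/\sigma+\tfrac12|S(z^+)| .
\]
This bounds $|\Lambda|$. One pass over $\Lambda$ computes $X(z)$ and $\nabla F(z)$ exactly. \qed
\end{proof}

\begin{algorithm}[ht]
\caption{Approximate OT by cost perturbation}\label{alg:main}
\begin{algorithmic}[1]
\Require $a,b,C,\varepsilon$
\State Pass to the balanced instance of Lemma~\ref{lem:balance}; from now on $N=2n'$
\State $\sigma=\varepsilon/(12\log N)$, \ $\gamma=N\sigma/440$
\State Replace each $c_e$ by $c_e+\varepsilon/4-\sigma\xi_e$, with independent standard exponential $\xi_e$
\State Find $X\ge0$ with $\err(X)\le\varepsilon/2$ by Algorithm~\ref{alg:sink}, \ref{alg:agd} or \ref{alg:prox}, using Lemma~\ref{lem:lazy}
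\State Round $X$ and convert it to a plan for the original instance
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:good}
With probability at least $1-1/N$, the perturbed cost in Algorithm~\ref{alg:main} is non-negative and $\sigma$-regular, and the output is $\varepsilon$-optimal.
\end{proposition}
\begin{proof}
Some $\xi_e$ exceeds $3\log N$ with probability at most $1/(4N)$. Regularity fails with probability at most $2^{-N}\le1/(2N)$. Outside these events every cost increases by an amount in $[0,\varepsilon/4]$. The rounded plan then costs at most $\varepsilon/4+\gamma\omega/2+\varepsilon/2\le\varepsilon$ more than the optimum of the balanced instance. Lemma~\ref{lem:balance} completes the proof. \qed
\end{proof}

When analysing Algorithm~\ref{alg:main} we work on this event. The symbols $n$ and $\rho$ refer to the input, and all others to the perturbed instance. Thus $N\ge\max\{8,n\}$ and
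\begin{equation}\label{eq:scales}
N=\Theta(n),\quad\gamma\omega\le h,\quad L=440/\sigma,\quad\rho\le R/\varepsilon\le5\rho,\quad R/\sigma=\Theta(\rho\log N).
\end{equation}

\subsection{The Sinkhorn--Knopp Algorithm}\label{sec:sink}

Algorithm~\ref{alg:sink} is the iteration studied in \cite{source}. Each coordinate of $U$ or $V$ is the threshold of a projection onto a simplex, and can be found in time linear in the number of entries involved \cite{brucker}. Write $\delta_k=\|\nabla F(z^k)\|_1$. For $k\ge1$ one marginal of $X(z^k)$ is exact. Hence $M(z^k)=\gamma$, $\delta_k\le2$, and all entries of $X(z^k)$ are at most $\omega$.

\begin{algorithm}[ht]
\caption{Euclidean Sinkhorn--Knopp}\label{alg:sink}
\begin{algorithmic}[1]
\Require $a,b,C,\gamma,\varepsilon$
\State $z^0=(u^0,v^0)=0$
\For{$k=1,2,\dots$}
\State $z^k=(U(v^{k-1}),v^{k-1})$ if $k$ is odd, \ $z^k=(u^{k-1},V(u^{k-1}))$ if $k$ is even
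\State \textbf{if} $\delta_k\le\varepsilon/(2R)$ \textbf{then return} $X(z^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The following estimate holds for any instance and any $\gamma>0$.

\begin{theorem}\label{thm:rate}
If $|S(z^k)|\le s$ for all $k\ge1$, then for all $k\ge1$
\[
\delta_k\le\frac{8sR}{\gamma k}\qquad\text{and}\qquad\err(X(z^k))\le R\delta_k .
\]
\end{theorem}
\begin{proof}
Suppose that step $k+1$ updates the rows; the other case is symmetric. Within a row all entries move in the same direction. So $\|X(z^{k+1})-X(z^k)\|_1=\delta_k$, and hence $\delta_{k+1}\le\delta_k$.

Let $r=X(z^k)\one_m$. Let $d_i$ be the larger of the numbers of positive entries in row $i$ before and after the step, so that $\sum_id_i\le2s$. Along the step, $\partial F/\partial u_i$ moves monotonically from $r_i-a_i$ to $0$, with Lipschitz constant $d_i/\gamma$. Put $\Delta_k=F(z^k)+f^*$. By the Cauchy--Schwarz inequality,
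\begin{equation}\label{eq:descent}
\Delta_k-\Delta_{k+1}\ge\sum_i\frac{\gamma(r_i-a_i)^2}{2d_i}\ge\frac{\gamma\delta_k^2}{4s}.
\end{equation}

One block of $\nabla F(z^k)$ vanishes and the other sums to zero. By Lemma~\ref{lem:radius},
\[
\Delta_k\le\langle\nabla F(z^k),z^k-z^*\rangle\le R\delta_k,\qquad\langle\nabla F(z^k),z^k\rangle\le R\delta_k/2 .
\]
The second inequality and \eqref{eq:lin} give $f(X(z^k))\le f^*+R\delta_k/2$, which is the bound on $\err$.

The first inequality and \eqref{eq:descent} give $\Delta_k-\Delta_{k+1}\ge c\Delta_k^2$ with $c=\gamma/(4sR^2)$. Hence $1/\Delta_1\ge c$ and $1/\Delta_{k+1}\ge1/\Delta_k+c$, so $\Delta_k\le1/(ck)$. Sum \eqref{eq:descent} from $\lceil k/2\rceil$ to $k$ and use the monotonicity of $\delta_k$. This gives $\frac k2\cdot\frac{\gamma\delta_k^2}{4s}\le\frac2{ck}$, as required. \qed
\end{proof}

With the choice $\gamma=\varepsilon/2$ of \cite{source}, it follows that $\Oh(s\rho^2)$ iterations suffice. In the worst case $s$ is of order $nm$. If the costs are independent, lie in $[0,1]$ and have densities at most $1/\sigma$, then Theorem~\ref{thm:sparse}(b) gives $\Oh\big(n(1+\sqrt{\varepsilon/\sigma})\varepsilon^{-2}\big)$ iterations with probability at least $1-2^{-N}$. Algorithm~\ref{alg:main} replaces the remaining factor $n$ by $\log n$.

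\begin{theorem}\label{thm:sinkhorn}
With probability at least $1-1/n$, Algorithm~\ref{alg:main} with Algorithm~\ref{alg:sink} returns an $\varepsilon$-optimal plan after $\Oh(\rho^2\log n)$ iterations. Every iterate has $\Oh(n)$ nonzero entries, and the number of arithmetic operations is
\[
\Oh\big(n^2\rho\log\rho\log n+n\rho^2\log n\big).
\]
\end{theorem}
\begin{proof}
By regularity, $|S(z^k)|\le4N+11\gamma/\sigma\le5N$. Theorem~\ref{thm:rate} gives $\delta_k=\Oh(R/(\sigma k))$. So the algorithm stops after $K=\Oh(R^2/(\sigma\varepsilon))$ iterations, with $\err\le\varepsilon/2$.

Next we bound the movement. In a step $k\ge2$ no coordinate decreases by more than $\gamma\omega$, since its row or column would become zero. Consider a step $k\ge3$, say a row step. Then $v^{k-1}\ge v^{k-2}-\gamma\omega\one$, so
\[
u^k=U(v^{k-1})\le U(v^{k-2})+\gamma\omega\one=u^{k-1}+\gamma\omega\one .
\]
Thus $\|z^k-z^{k-1}\|_\infty\le\gamma\omega\le h$. It follows that $S(z^k)$ lies in the list $\Lambda$ held at $z^{k-1}$. The row equations restricted to $\Lambda$ therefore have the same unique solutions as the full ones, and solving them takes $\Oh(N)$ operations.

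Let $r=X(z^{k-1})\one$. If $r_i>0$, the largest entry of row $i$ is positive before and after the step, so $|u^k_i-u^{k-1}_i|\le\gamma|r_i-a_i|$. If $r_i=0$, then $|u^k_i-u^{k-1}_i|\le\gamma\omega\le4\gamma|r_i-a_i|$, because the instance is balanced. Hence $\|z^k-z^{k-1}\|_1\le4\gamma\delta_{k-1}$.

The first two steps take $\Oh(N^2)$ operations. By Lemma~\ref{lem:lazy}, the total is $\Oh(N^2+NK+N^2\sum_{k\le K}\delta_k)$. Since $\delta_k\le\min\{2,\Oh(R/(\sigma k))\}$, the sum is $\Oh((R/\sigma)\log\rho)$. Now apply \eqref{eq:scales}. \qed
\end{proof}

\subsection{Accelerated Gradient Descent}\label{sec:agd}

Algorithm~\ref{alg:agd} is the fixed-step form of the accelerated method used in \cite{dgk,source}. Inequality \eqref{eq:est} below is standard. We include its proof because we also need the bounds \eqref{eq:move} on the trajectory.

\begin{algorithm}[ht]
\caption{Accelerated Gradient Descent}\label{alg:agd}
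\begin{algorithmic}[1]
\Require convex $G$ with $L'$-Lipschitz gradient, starting point $z^0=\zeta^0$, $K$
\For{$k=1,\dots,K$}
\State $\alpha_k=k/(2L')$, \ $\beta_k=k(k+1)/(4L')$, \ $\tau_k=\alpha_k/\beta_k=2/(k+1)$
\State $y^k=(1-\tau_k)z^{k-1}+\tau_k\zeta^{k-1}$
\State $\zeta^k=\zeta^{k-1}-\alpha_k\nabla G(y^k)$, \ $z^k=(1-\tau_k)z^{k-1}+\tau_k\zeta^k$
\EndFor
\State \textbf{return} $z^K$ and, if $G=F$, the matrix $\bar X=\beta_K^{-1}\sum_k\alpha_kX(y^k)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:agd}
Let $l_k$ be the linearisation of $G$ at $y^k$. For all $z$ and $k\ge1$,
\begin{equation}\label{eq:est}
\beta_kG(z^k)+\tfrac12\|z-\zeta^k\|_2^2\le\sum\nolimits_{t\le k}\alpha_tl_t(z)+\tfrac12\|z-z^0\|_2^2 .
\end{equation}
If $\hat z$ minimises $G$ and $\|z^0-\hat z\|_2\le D$, then $G(z^k)-G(\hat z)\le2L'D^2/k^2$. Moreover, with $y^0=z^0$,
\begin{equation}\label{eq:move}
\|y^k-\hat z\|_2\le D,\qquad\|\nabla G(y^k)\|_2\le\frac{4L'D}k,\qquad\|y^k-y^{k-1}\|_2\le\frac{8D}k .
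\end{equation}
\end{lemma}
\begin{proof}
We have $z^k-y^k=\tau_k(\zeta^k-\zeta^{k-1})$, $L'\beta_k\tau_k^2\le1$, and $\beta_k=\beta_{k-1}+\alpha_k$ with $\beta_0=0$. Smoothness and convexity give
\begin{align*}
\beta_kG(z^k)&\le\beta_kl_k(z^k)+\tfrac12\|\zeta^k-\zeta^{k-1}\|_2^2\\
&\le\beta_{k-1}G(z^{k-1})+\alpha_kl_k(\zeta^k)+\tfrac12\|\zeta^k-\zeta^{k-1}\|_2^2\\
&=\beta_{k-1}G(z^{k-1})+\alpha_kl_k(z)+\tfrac12\|z-\zeta^{k-1}\|_2^2-\tfrac12\|z-\zeta^k\|_2^2 .
\end{align*}
Summation proves \eqref{eq:est}. The choice $z=\hat z$ gives the rate and $\|\zeta^k-\hat z\|_2\le D$. The points $z^k$ and $y^k$ are convex combinations of the $\zeta^t$, so they lie in the same ball. Hence $\alpha_k\|\nabla G(y^k)\|_2\le2D$, and both $\|y^k-z^{k-1}\|_2$ and $\|z^k-y^k\|_2$ are at most $2D\tau_k$. This gives \eqref{eq:move}. \qed
\end{proof}

\begin{theorem}\label{thm:agd}
In Algorithm~\ref{alg:main}, use Algorithm~\ref{alg:agd} with $G=F$, $L'=L$, $z^0=0$ and $K=\lceil R\sqrt{NL/\varepsilon}\,\rceil$. With probability at least $1-1/n$, it returns an $\varepsilon$-optimal plan in $\Oh(n^2\rho\log^2n)$ arithmetic operations.
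\end{theorem}
\begin{proof}
Since $F(z^K)\ge-f^*$, inequalities \eqref{eq:est} and \eqref{eq:recover} give $\err(\bar X)\le NR^2/(8\beta_K)\le\varepsilon/2$.

By Lemma~\ref{lem:radius} we may take $D=R\sqrt N$. Then \eqref{eq:mass}, \eqref{eq:move} and $\gamma L=N$ give
\[
M(y^k)\le\gamma+4N^2R/k,\qquad N\|y^k-y^{k-1}\|_1\le8N^2R/k .
\]
By Lemma~\ref{lem:lazy}, iteration $k$ has amortised cost $\Oh(N+N^2\min\{1,R/(\sigma k)\})$. This includes adding the sparse matrix $\alpha_kX(y^k)$ to a running sum. As $K=\Oh(\rho\sqrt{N\log N})$, we have $K\sigma/R=\Oh(\sqrt N)$. The total is therefore $\Oh(NK+N^2(R/\sigma)\log N)=\Oh(N^2\rho\log^2N)$. \qed
\end{proof}

\subsection{Accelerated Proximal Point Method}\label{sec:prox}

In Theorem~\ref{thm:agd} the coordinates travel a distance of order $R$ in small steps, and they pay for a rescan after every distance $h$. By Lemma~\ref{lem:lazy}, however, one jump of any length costs only $\Oh(N^2)$. Algorithm~\ref{alg:prox} covers most of the distance in about $q$ jumps, and leaves a fraction of about $q^{-1/2}$ to gradient steps. Balancing $q$ against $\rho q^{-1/2}$ produces the exponent $2/3$.

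\begin{algorithm}[ht]
\caption{Accelerated Proximal Point Method}\label{alg:prox}
\begin{algorithmic}[1]
\Require $a,b,C,\gamma,\varepsilon$, a real number $q\ge2$
\State $z^0=\zeta^0=0$, \ $\beta_0=NR$, \ $\tau=1/q$
\For{$k=1,2,\dots$}
\State $\beta_k=\beta_{k-1}/(1-\tau)$, \ $\alpha_k=\tau\beta_k$, \ $\eta_k=\tau^2\beta_k$, \ $\kappa_k=1+L\eta_k$
\State $y^k=(1-\tau)z^{k-1}+\tau\zeta^{k-1}$, \ $G_k(z)=F(z)+\|z-y^k\|_2^2/(2\eta_k)$
\State $J_k=\lceil4\sqrt{\kappa_k}\,\rceil$, \ $T_k=\lceil\log_2(4\kappa_k)\rceil$, \ $z^k=y^k$
\For{$t=0,\dots,T_k-1$}
\State Replace $z^k$ by the output of Algorithm~\ref{alg:agd} on $(G_k,\,L+1/\eta_k,\,z^k,\,J_k)$
\EndFor
\State $\zeta^k=\zeta^{k-1}-\alpha_k\nabla F(z^k)$, \ $W=\beta_k-\beta_0$
\State \textbf{if} $W\ge3NR^2/\varepsilon$ \textbf{then return} $\bar X=W^{-1}\sum_{i=1}^k\alpha_iX(z^i)$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $K$ be the number of outer iterations. Let $\hat z^k$ be the minimiser of $G_k$, and put $r_k=\|y^k-\hat z^k\|_2$.

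\begin{lemma}\label{lem:prox}
Inner run $t$ of outer iteration $k$ starts within distance $2^{-t}r_k$ of $\hat z^k$. Moreover, $\err(\bar X)\le\varepsilon/2$ and
\[
\sum\nolimits_{k\le K}r_k^2\le8NR^2/q^2 .
\]
\end{lemma}
\begin{proof}
The function $G_k$ is $1/\eta_k$-strongly convex, and its gradient is $\kappa_k/\eta_k$-Lipschitz. By Lemma~\ref{lem:agd}, each inner run multiplies the squared distance to $\hat z^k$ by at most $4\kappa_k/J_k^2\le1/4$. This proves the first claim. It also gives $\|z^k-\hat z^k\|_2\le r_k/(4\kappa_k)$ after the last run. Put $d^k=z^k-y^k$. Then $\|d^k\|_2\ge3r_k/4$ and
\begin{equation}\label{eq:ms}
\|d^k+\eta_k\nabla F(z^k)\|_2=\eta_k\|\nabla G_k(z^k)\|_2\le r_k/4\le\tfrac12\|d^k\|_2 .
\end{equation}

We now follow \cite{ms}. Let $l_k$ be the linearisation of $F$ at $z^k$. Note that $\alpha_k^2=\beta_k\eta_k$, $\beta_k=\beta_{k-1}+\alpha_k$ and $\beta_ky^k=\beta_{k-1}z^{k-1}+\alpha_k\zeta^{k-1}$. For every $z$,
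\begin{align*}
&\beta_{k-1}F(z^{k-1})+\alpha_kl_k(z)+\tfrac12\|z-\zeta^{k-1}\|_2^2-\tfrac12\|z-\zeta^k\|_2^2\\
&\qquad=\beta_{k-1}F(z^{k-1})+\alpha_kl_k(\zeta^{k-1})-\tfrac12\alpha_k^2\|\nabla F(z^k)\|_2^2\\
&\qquad\ge\beta_kl_k(y^k)-\tfrac12\beta_k\eta_k\|\nabla F(z^k)\|_2^2\\
&\qquad=\beta_kF(z^k)+\frac{\beta_k}{2\eta_k}\big(\|d^k\|_2^2-\|d^k+\eta_k\nabla F(z^k)\|_2^2\big).
\end{align*}
By \eqref{eq:ms}, the last term is at least $\frac38q^2\|d^k\|_2^2$. Sum over $k$. We have $F(0)=0$ because $C\ge0$, and $\beta_KF(z^K)\ge-Wf^*-NR^2$ because $f^*\le R$. Therefore
\[
\tfrac38q^2\sum\nolimits_k\|d^k\|_2^2\le NR^2+Wf^*+\sum\nolimits_k\alpha_kl_k(z)+\tfrac12\|z\|_2^2 .
\]
For $z=z^*$ the right side is at most $\frac32NR^2$. So $\sum_k\|d^k\|_2^2\le4NR^2/q^2$, and $r_k\le\frac43\|d^k\|_2$ gives the bound on $\sum_kr_k^2$. Finally, the left side is non-negative, so \eqref{eq:recover}, applied at the points $z^k$, gives $\err(\bar X)\le9NR^2/(8W)\le\varepsilon/2$. \qed
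\end{proof}

\begin{theorem}\label{thm:prox}
Let $\rho\le n^{3/2}$. In Algorithm~\ref{alg:main}, use Algorithm~\ref{alg:prox} with $q=\rho^{2/3}\log N$. With probability at least $1-1/n$, it returns an $\varepsilon$-optimal plan, and the number of arithmetic operations is
\[
\Oh\Big(n^2\Big(\frac{\|C\|_\infty}{\varepsilon}\Big)^{2/3}\log^2n\Big).
\]
\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{lem:prox} and Proposition~\ref{prop:good}. By the stopping rule, $K=\Oh(q\log N)$ and $\beta_K=\Oh(NR^2/\varepsilon)$. By \eqref{eq:scales} and $\rho\le N^{3/2}$,
\[
L\eta_k\ge\frac{440NR}{\sigma q^2}\ge\frac{N}{\rho^{1/3}\log N}\ge1,\qquad L\eta_k\le L\beta_K=\Oh(N\rho^2\log N).
\]
Hence $L+1/\eta_k\le2L$ and $\kappa_k\le2L\eta_k$, and both $T_k$ and $\log J_k$ are $\Oh(\log N)$.

Apply Lemma~\ref{lem:lazy} to the sequence of all points at which $\nabla F$ is evaluated. In outer iteration $k$, charge $\Oh(N^2)$ for the jump to $y^k$ and for the final move to $z^k$. Consider any other point $y$, say the $j$-th evaluation point of inner run $t$. By \eqref{eq:move} with $D=2^{-t}r_k$, its distance from the previous point is at most $8\cdot2^{-t}r_k/j$. This holds also for $j=1$, when the previous point lies within $2^{1-t}r_k$ of $\hat z^k$. Since $\|y-y^k\|_2\le2r_k$, we also have
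\[
\|\nabla F(y)\|_2\le\|\nabla G_k(y)\|_2+2r_k/\eta_k\le8L\,2^{-t}r_k/j+4Lr_k/\kappa_k .
\]
Sum over $j$ and $t$, noting that $J_kT_k=\Oh(\kappa_k)$. The distances add up to $\Oh(r_k\log N)$, and the gradient norms add up to $\Oh(Lr_k\log N)$. By Lemma~\ref{lem:lazy}, \eqref{eq:mass} and $\gamma L=N$, outer iteration $k$ has amortised cost
\[
\Oh\big(N^2+NJ_k\log N+N^{3/2}r_k\sigma^{-1}\log N\big).
\]

The numbers $\sqrt{\beta_k}$ grow geometrically, so $\sum_k\sqrt{\beta_k}\le2q\sqrt{\beta_K}$. Together with Lemma~\ref{lem:prox} and the Cauchy--Schwarz inequality, this gives
\begin{gather*}
\sum\nolimits_kJ_k=\Oh\big(\sqrt{L\beta_K}\big)=\Oh\big(\rho\sqrt{N\log N}\big),\\
\sum\nolimits_kr_k\le R\sqrt{8NK}/q=\Oh\big(R\sqrt{N\log N/q}\big).
\end{gather*}
The total cost is therefore
\[
\Oh\big(N^2q\log N+N^{3/2}\rho\log^{3/2}N+N^2\rho\,q^{-1/2}\log^{5/2}N\big).
\]
The first and third terms equal $N^2\rho^{2/3}\log^2N$. The second is no larger, because $\rho^{1/3}\le\sqrt N$. \qed
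\end{proof}

The restriction on $\rho$ loses nothing. For $\rho>n^{3/2}$ the bound exceeds the $\Oh(n^3\log n)$ operations in which \eqref{eq:ot} can be solved exactly \cite{orlin}.

\section{A worst-case example}\label{sec:example}

Without the perturbation, the value $s\asymp nm$ in Theorem~\ref{thm:rate} cannot be avoided. The example below concerns the cost of the rounded plan, so it does not depend on the stopping rule.

\begin{theorem}\label{thm:lower}
Let $n=m$ be divisible by $4$, $\varepsilon\le1/32$ and $0<\gamma\le n^2/64$. There is an instance with $\|C\|_\infty=1$ on which the rounding of the Sinkhorn--Knopp iterate $X(z^k)$ is not $\varepsilon$-optimal for any $1\le k\le n^2/(256\gamma\varepsilon)$.
\end{theorem}
\begin{proof}
Put $\theta=4\varepsilon$. Divide the rows, and the columns, into four groups of size $d=n/4$. The cost is $0$ on the diagonal blocks, $1/2$ on the blocks $(1,2)$ and $(3,4)$, and $1$ elsewhere. The row groups have masses $\frac14+\theta$, $\frac14-\theta$, $\frac14+\theta$, $\frac14-\theta$, and each column group has mass $\frac14$. Masses are uniform within groups. Sending $\theta$ through each of the blocks $(1,2)$ and $(3,4)$ shows that $\OT\le\theta$.

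Run the iteration with the off-diagonal blocks deleted. The potentials stay constant on each group. The first step gives $u_i\le\gamma/d^2$, and each later step changes the updated coordinates by $\pm\gamma\theta/d^2$. So in the stated range of $k$, all $i$ and $j$ satisfy
\[
u^k_i+v^k_j\le(1+k\theta)\gamma/d^2\le1/2 .
\]
The deleted entries would thus be zero anyway, and these are the true iterates.

The scaling steps of the rounding leave on each diagonal block the smaller of its row mass and its column mass. The deficits of the row groups are $(\theta,0,\theta,0)$, and those of the column groups are $(0,\theta,0,\theta)$. The rank-one term puts mass $\theta/2$ on each of the blocks $(1,2)$, $(1,4)$, $(3,2)$ and $(3,4)$. The rounded plan costs $3\theta/2\ge\OT+2\varepsilon$. \qed
\end{proof}

For $\gamma=\varepsilon/2$ this gives $n^2/(128\varepsilon^2)$ iterations, which matches Theorem~\ref{thm:rate} and contradicts \cite[Theorem~2]{source}. The missing factor $\sqrt n$ has a simple origin: the convergence proof there measures the marginal error in $\ell_2$, while the rounding step needs it in $\ell_1$.

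Increasing $\gamma$ does not replace the noise. For large $n$ and $\gamma\le16n\varepsilon$, the same instance still needs $\Omega(n/\varepsilon^2)$ iterations. For $\gamma\ge16n\varepsilon$, the solution of \eqref{eq:primal} may itself fail to be $\varepsilon$-optimal. Indeed, take uniform marginals, with cost $0$ on the diagonal and $4\varepsilon$ off it. By symmetry the solution has one value $x$ on the diagonal and one value $x'$ off it, and $0\le x-x'\le4\varepsilon/\gamma$. The diagonal then carries mass at most $1/n+4n\varepsilon/\gamma\le1/2$. So the plan costs at least $2\varepsilon$, while $\OT=0$.

\section{Discussion}\label{sec:disc}

Sparsity is not what makes the worst-case bounds for Euclidean regularisation poor. The Sinkhorn--Knopp algorithm is slow when ties in the cost make its iterates dense, and noise below the target accuracy removes the ties. The exact zeros of the plan then pay for themselves: both algorithms that we re-examined get better bounds than their entropic counterparts in Table~\ref{tab}.

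Blanchet et al.\ \cite{bjks} explained the difficulty of improving on $\widetilde{\Oh}(n^2\rho)$ by a reduction from bipartite matching. For costs in $\{0,1\}$, an $\varepsilon$-optimal plan yields a maximum matching after $\widetilde{\Oh}(n^2+\varepsilon n^3)$ further operations. The bound $n^2/\varepsilon$ thus corresponds to the classical exponent $5/2$. Theorem~\ref{thm:prox} with $\varepsilon=n^{-3/5}$ gives the exponent $12/5$. Faster matching algorithms are known \cite{brand}, but this shows that gradient steps suffice to pass that barrier.

The results are theoretical: we have run no experiments and have not optimised the constants. Lemma~\ref{lem:lazy} applies to any dual method, so it may also speed up the two remaining algorithms of \cite{source}, if the length of their trajectories can be bounded. We do not know whether the exponent $2/3$ can be lowered by similar means, or whether a small perturbation satisfying \eqref{eq:regular} can be found deterministically in nearly linear time.

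\end{document}
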